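# Asymptotic well behavedness and global error bounds for convex exponential polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponential polynomial is a finite sum of terms $p_a(x)e^{\langle a,x\rangle}$ with polynomial coefficients and complex frequencies. We show that a real exponential polynomial which is convex on a polyhedron is asymptotically well behaved (AWB) there. Near the optimal value, its optimality gap is at most a constant times its slope. A maximum of finitely many exponential polynomials, each convex on the whole space, is AWB if their polynomial parts $p_0$ have degree at most three. This fails for degree four. In both settings we obtain Lipschitz type global error bounds under the Slater condition, and Hölder type global error bounds with explicit exponents under feasibility alone. We also show that convex entire functions of growth $\exp(o(\sqrt{\|z\|}))$ are AWB, while growth $\exp(\epsilon\sqrt{\|z\|})$ is not sufficient for any $\epsilon>0$.

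## 1 Introduction

Consider the problem of minimizing a proper lower semicontinuous convex function $F$ on $\mathbb R^m$. An algorithm can observe that a subgradient is small, but it cannot observe the optimality gap. Following Auslender and Crouzeix [1, 2], $F$ is called *asymptotically well behaved* (AWB) if
$$d(0,\partial F(x_k))\to0\quad\Longrightarrow\quad F(x_k)\to\inf F .$$
Under the Slater condition, this property yields a Lipschitz type global error bound.

Li [9] proved that three classes of functions are AWB: separable convex functions, convex polynomials, and finite maxima of bounded below convex polynomials. The polynomial cases rest on a rigidity property: a polynomial that is bounded on a half-line is constant on the whole line. Li's first example, $e^{x_1}+x_2^2$, lacks this property and is covered because it is separable.

This suggests a question. *Which feature of polynomials makes the convex ones well behaved?* There are two natural candidates. Polynomials are entire functions of very slow growth, and the translates of a polynomial span a finite dimensional space. Among continuous functions, the second property characterizes exponential polynomials. We show that each feature is sufficient, and we determine how far each can be pushed.

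1. If an exponential polynomial is convex on a polyhedron $P$, then its restriction $F$ to $P$ satisfies $d(0,\partial F(x))\ge\tau\min\{1,F(x)-\inf F\}$ for some $\tau>0$ (Theorem 3.2).
2. A finite maximum of exponential polynomials that are convex on $\mathbb R^m$ is AWB if their polynomial parts have degree at most three, whatever the other terms are (Theorem 3.3). The number three cannot be increased (Example 3.3).
3. For convex entire functions, the growth threshold for the AWB property is order $1/2$ and minimal type (Theorem 3.4).

The closest earlier results concern two subclasses of exponential polynomials.

For convex polynomials, error bounds were developed further in [4, 10, 14, 19]. The Hölder exponent $1/d$ in degree $d$, and exponents $d^{-s}$ for systems, appear in [20]. Global bounds for convex quadratic systems are due to Luo and Luo [11] and Wang and Pang [18]. Shironin's example [16], [9, Example 4.1] shows that they fail for polynomial systems of degree 16.

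For sums of real exponentials with positive coefficients, estimates like the one in statement 1 underlie the convergence rates of boosting [13, 17]. Our splitting of a function into a limiting part and a decaying part is modeled on those papers and on the reduction of degenerate geometric programs [7]. In that setting every term is positive and convex. Here the terms may cancel, oscillate and carry polynomial factors, and only their sum is assumed convex.

For general analytic data, Hölder bounds with unspecified exponents are known locally or under further assumptions [6, 12].

Section 2 collects preliminary facts. Section 3 proves the three statements above. Section 4 derives the global error bounds.

## 2 Preliminaries

We use the convex analysis of [15]. For a proper lower semicontinuous convex function $F$, we write $[F\le\lambda]$ for a level set, $F^*$ for the conjugate and $m_F(x)=d(0,\partial F(x))$ for the slope. The recession function $F^\infty$ is the support function of $\operatorname{dom}F^*$. The closed convex cone $K_F=[F^\infty\le0]$ consists of the directions along which $F$ is nonincreasing. Since subgradients lie in $\operatorname{dom}F^*$,
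$$F^\infty(v)<0\quad\Longrightarrow\quad m_F\ge|F^\infty(v)|/\|v\|\ \text{ everywhere}.\tag{2.1}$$

Polyhedra are closed and nonempty. The indicator function, recession cone and normal cone of a polyhedron $P$ are denoted by $\iota_P$, $P^\infty$ and $N_P(x)$. The letters $c,C$ denote positive constants that may change from line to line.

The following lemma is standard (cf. [1, 2]).

**Lemma 2.1.** *For $\lambda>\inf F$, let $\sigma(\lambda)=\inf\{m_F(x):F(x)=\lambda\}$.*

1. *If $\lambda<F(x)<\infty$, then $\sigma(\lambda)\,d(x,[F\le\lambda])\le F(x)-\lambda$ and $m_F(x)\ge\sigma(\lambda)$. Hence $F$ is AWB if and only if $\sigma(\lambda)>0$ for all $\lambda>\inf F$.*
2. *If $[F\le\lambda]\subseteq B+K_F$ with $B$ bounded, then $\sigma(\lambda)>0$.*

*Proof.* (1) Let $\bar x$ be the projection of $x$ onto $[F\le\lambda]$. The multiplier rule gives $F(\bar x)=\lambda$ and a subgradient at $\bar x$ that is a positive multiple of $x-\bar x$. Thus
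$$\sigma(\lambda)\|x-\bar x\|\le F(x)-\lambda\le m_F(x)\|x-\bar x\|.$$

(2) Fix $z$ with $F(z)<\lambda$. If $F(x)=\lambda$, write $x=b+w$ with $b\in B$ and $w\in K_F$. Then $F(z+w)\le F(z)$, so $m_F(x)\|b-z\|\ge\lambda-F(z)$. □

An *exponential polynomial* is a function
$$f=\sum_{a\in\Lambda}T_a,\qquad T_a(x)=p_a(x)e^{\langle a,x\rangle}.$$
Here $\Lambda\subset\mathbb C^m$ is finite, the $p_a$ are nonzero complex polynomials and $\langle a,x\rangle=\sum_j a_jx_j$. This representation is unique. We call the elements of $\Lambda$ *frequencies*. We call $p_0$ the *polynomial part*, and take it to be zero, of degree zero, if $0\notin\Lambda$. A convex exponential polynomial is understood to be real valued. We put
$$\rho_a(x)=\operatorname{Re}\langle a,x\rangle,\qquad \|f\|_x=\max_{\|b\|\le1}|f(x+b)|,\qquad q(f)=\deg p_0+\sum_{a\ne0}(\deg p_a+1).$$

We will use the following elementary facts.

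**(E1)** The translates and derivatives of $f$ and of its terms lie in one finite dimensional space. In this space, pointwise convergence on an open set implies locally uniform convergence of all terms and all derivatives.

**(E2)** Let $\mathcal D$ be a differential operator with constant coefficients. By (E1), $\|\mathcal Df\|_{x+y}\le Ce^{C\|y\|}\|f\|_x$. Each $T_a$ is of the form $\mathcal Df$, and $e^{\langle a,\cdot\rangle}$ is of the form $\mathcal DT_a$. Hence
$$e^{\rho_a(x)}\le C\|T_a\|_x\le C'\|f\|_x\qquad(a\in\Lambda).\tag{2.2}$$
In particular, if $f(x+tv)\to0$ as $t\to+\infty$ for all $x$ in an open set, then $\rho_a(v)<0$ for all $a\in\Lambda$.

**(E3)** Restriction to an affine subspace does not increase $q(f)$. On a line, $f$ solves a homogeneous linear differential equation of order $q(f)+1$. So it vanishes on that line if its derivatives of orders $0,\dots,q(f)$ vanish at one point.

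We close this section with three lemmas. The first controls the polynomial factors on a cone.

**Lemma 2.2.** *Let $K$ be a polyhedral cone on which $\rho_a\le0$, let $p$ be a polynomial and let $j\ge0$. Suppose that $\partial_v^{j+1}p=0$ whenever $v\in K$ and $\rho_a(v)=0$. Then, for $b$ in a bounded set and $w\in K$,*
$$|p(b+w)|+\|\nabla p(b+w)\|\le C(1+\|w\|)^j(1+|\rho_a(w)|)^{\deg p}.$$

*Proof.* Fix finitely many generators of $K$, and write $w$ as a nonnegative combination of linearly independent ones. Split $w=w'+w''$, where $w'$ collects the generators on which $\rho_a$ vanishes. Then $\|w'\|\le C\|w\|$ and $\|w''\|\le C|\rho_a(w)|$. The Taylor expansions of $p$ and $\nabla p$ at $b+w''$ in the direction $w'$ stop at order $j$. □

**Lemma 2.3.** *Let $G$ be an exponential polynomial that is convex on a convex set $S$, where $S+\mathbb R_+v\subseteq S$. Suppose that $\rho_a(v)<0$ for all frequencies $a$ of $G$. Then either $G>0$ on $S$ or $G\equiv0$ on $\operatorname{aff}S$.*

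*Proof.* For $x\in S$, the convex function $t\mapsto G(x+tv)$ tends to $0$. Hence $G\ge0$ on $S$. Suppose that $G(z)=0$ with $z\in S$. For $x\in S$, $\theta\in(0,1)$ and $t\ge0$, convexity gives
$$0\le G(z+\theta(x-z)+tv)\le\theta\,G(x+(t/\theta)v)\le C_xe^{-ct/\theta}.$$
For small $\theta$, this decay is faster than that of every $e^{t\rho_a(v)}$. By (2.2) in the variable $t$, the second member vanishes identically. So $G$ vanishes on an initial part of the segment $[z,x]$. By analyticity it vanishes at $x$, and therefore on $\operatorname{aff}S$. □

The last step of the next proof is a standard argument for convex functions of finite type (cf. [5]).

**Lemma 2.4.** *Let $g$ be an exponential polynomial that is convex on a polyhedron $P$, with $\min_Pg=0$. Let $S=P\cap[g=0]$ and let $q\ge\max\{1,q(g)\}$ be an integer. Then $S=P\cap\operatorname{aff}S$, and $d(x,S)\le Cg(x)^{1/q}$ on each bounded subset of $P$.*

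*Proof.* By analyticity, $g$ vanishes on $A=\operatorname{aff}S$. So $S=P\cap A$, and Hoffman's theorem [8] gives $d(x,S)\le Cd(x,A)$ on $P$.

Fix $z^*\in\operatorname{ri}S$. A homothety with center $z^*$ and ratio $\theta\in(0,1)$ multiplies $d(\cdot,A)$ by $\theta$ and does not increase $g$ on $P$. It therefore suffices to consider $x\in P\setminus A$ near $z^*$.

The tangent cone of $P$ at $z^*$ contains the subspace $A-z^*$. Let $U$ be the compact set of unit vectors in this cone that are orthogonal to $A-z^*$. Then $x=z+tu$, where $z\in S$ is near $z^*$, $u\in U$ and $t=d(x,A)$.

For each $u\in U$ we have $g(z^*+su)>0$ for small $s>0$. By (E3) and compactness, the Taylor coefficients $\gamma_j$ of $s\mapsto g(z+su)$ satisfy $\sum_{j=1}^q|\gamma_j|\ge c$, uniformly in $u\in U$ and $z$ near $z^*$. This function is nonnegative and nondecreasing on $[0,t]$. All norms on polynomials of degree at most $q$ are equivalent, so for small $t$
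$$g(x)=\max_{0\le s\le t}|g(z+su)|\ge c\sum_{j=1}^q|\gamma_j|t^j-Ct^{q+1}\ge c't^q.\qquad\square$$

## 3 Asymptotically well behaved functions

We begin with two examples of the functions under consideration.

**Example 3.1.** The function $e^t(3+\sin t)$ is positive, and its second derivative $e^t(3+2\cos t)$ is positive. Hence $\big(x_1^2+e^{x_2}(3+\sin x_2)\big)^2$ is a convex exponential polynomial. It is neither separable nor a polynomial, several of its terms oscillate, and it does not attain its infimum.

**Example 3.2.** The function $t^3+3e^{-t}$ is convex on $\mathbb R$. Thus the polynomial part of a convex exponential polynomial need not be convex, and it may have odd degree.

### 3.1 Single exponential polynomial case

In this subsection, $f$ is an exponential polynomial that is convex on a polyhedron $P$. We write $F=f+\iota_P$, $K=K_F$ and $L=\operatorname{span}K$. After restricting to $\operatorname{aff}P$, we may assume that $\operatorname{int}P\ne\emptyset$. The two lemmas below are stated under this assumption.

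**Lemma 3.1.** *A vector $v$ belongs to $K$ if and only if*

1. *$v\in P^\infty$;*
2. *$\partial_vp_0$ is a nonpositive constant;*
3. *for each frequency $a\neq0$, either $\rho_a(v)<0$, or $\langle a,v\rangle=0$ and $\partial_vp_a=0$.*

*In this case $F^\infty(v)=\partial_vp_0$. Moreover, $K$ is a polyhedral cone.*

*Proof.* Let $v\in K$. Then $v\in P^\infty$, and $\partial_vf(x+tv)\to F^\infty(v)\le0$ for all $x\in P$. Apply (E2) to $\partial_vf-F^\infty(v)$. It gives $\partial_vp_0=F^\infty(v)$, and $\partial_vT_a=0$ whenever $a\ne0$ and $\rho_a(v)\ge0$. The last identity reads $\partial_vp_a+\langle a,v\rangle p_a=0$, which forces both summands to vanish. Conversely, conditions 1–3 make $F$ bounded above on half-lines with direction $v$, so $v\in K$.

Now fix $v\in\operatorname{ri}K$. Suppose that $a\ne0$ and $\rho_a(v)=0$. Then $\rho_a$ vanishes on $K$, so $T_a$ is invariant along $L$. Consider the polyhedral cone
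$$K'=\{w\in L\cap P^\infty:\ \partial_wp_0\le0,\ \rho_a(w)\le0\text{ for all }a\in\Lambda\},$$
which contains $K$. For $w\in K'$ and $\epsilon>0$, the vector $w+\epsilon v$ satisfies conditions 1–3. Since $K$ is closed, $K=K'$. □

In particular, Lemma 2.2 applies on $K$, with $j=0$, to each $p_a$ with $a\ne0$.

Choose $v\in\operatorname{ri}K$ so that two frequencies agree on $v$ only if they agree on $L$. This excludes finitely many proper subspaces of $L$. Define real exponential polynomials
$$r=\sum_{\rho_a(v)<0}T_a,\qquad g=f-r.\tag{3.1}$$

**Lemma 3.2.** *Suppose that $F^\infty\ge0$. Then $g$ is convex on $P$ and invariant along $L$. For $x\in P$, the function $t\mapsto r(x+tv)$ is nonnegative and nonincreasing on $[0,\infty)$. Moreover, $g$ attains its minimum on $P$, and $\min_Pg=\inf F$.*

*Proof.* The invariance follows from Lemma 3.1 and its proof, because $\partial_wp_0=0$ for $w\in K$. Hence $g(x)=\lim_{t\to\infty}f(x+tv)$, and the assertion about $r$ follows.

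Each point of $P+L$ enters $P$ after a large multiple of $v$ is added. So $g$ is convex on $P+L$. Let $w$ be a recession direction of $g+\iota_{P+L}$. By Lemma 3.1, applied first to this function and then to $F$, we have $w+tv\in K$ for large $t$. Thus $w\in L$.

So $g+\iota_{P+L}$ is constant along all of its recession directions, and it attains its minimum [15, Theorem 27.1]. By invariance, the minimum is attained on $P$. Finally, $g\le f$ on $P$ and $f(x+tv)\to g(x)$, so $\min_Pg=\inf F$. □

**Theorem 3.1.** *Let $f$ be an exponential polynomial that is convex on a polyhedron $P$, and let $F=f+\iota_P$. Then $\operatorname{dom}F^*$ is a polyhedron and $F$ is AWB. If $\inf F>-\infty$, then each nonempty level set of $F$ lies in a polyhedron $Q\subseteq P$ with $Q^\infty=K_F$.*

*Proof.* Apply Lemma 3.1 to the function $(x,t)\mapsto F(x)-t$. It shows that $\operatorname{epi}F^\infty$ is polyhedral. Hence the closure of $\operatorname{dom}F^*$ is a polyhedron. If $\xi$ lies in this closure, then $(F-\langle\xi,\cdot\rangle)^\infty\ge0$, and Lemma 3.2 gives $\xi\in\operatorname{dom}F^*$. So $\operatorname{dom}F^*$ is a polyhedron.

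If $\inf F=-\infty$, then $F^\infty$ takes a negative value by Lemma 3.2, and $F$ is AWB by (2.1).

Otherwise $0\in\operatorname{dom}F^*$. The cone $\mathbb R_+\operatorname{dom}F^*$ is then generated by finitely many $\xi_j\in\operatorname{dom}F^*$, and its polar is $K$. By Young's inequality,
$$[F\le\lambda]\subseteq Q:=\{x\in P:\langle\xi_j,x\rangle\le\lambda+F^*(\xi_j)\text{ for all }j\}.$$
We have $Q^\infty=K$, so $Q$ is the sum of a polytope and $K$. Lemma 2.1 completes the proof. □

Next we prove a quantitative version. The difficulty is that a small move towards the minimizers of $g$ might increase $r$ by a large factor.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there exists $\tau>0$ such that*
$$m_F(x)\ge\tau\min\{1,F(x)-\inf F\}\qquad\text{for all }x\in P.\tag{3.2}$$

*Proof.* By (2.1) and Lemma 3.2, we may assume that $\inf F=0$. By Lemma 2.1, it suffices to consider points where $\varepsilon=F(x)$ is positive and small.

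Let $S=P\cap[g=0]$, $A=\operatorname{aff}S$ and $q=\max\{1,q(f)\}$. Note that $S+K\subseteq S$ and that $r=f$ on $S$. By Theorem 3.1, we can write $x=b+w$ with $w\in K$ and $b$ in a fixed bounded subset of $P$. We have $g(b)=g(x)\le\varepsilon$ and $r(x)\le\varepsilon$. Lemma 2.4 provides a point $z$, in a fixed compact set $S'\subseteq S$, with
$$\|z-b\|\le C\varepsilon^{1/q}.$$
We claim that
$$r(z+w)\le C\varepsilon.\tag{3.3}$$

We first show that the claim implies the theorem. The functions $t\mapsto r(y+tv)$, $y\in\mathbb R^m$, lie in a finite dimensional space $V$ of exponential polynomials that tend to zero. So for each $\eta>0$ there is $t_0>0$ with $|\psi(t_0)|\le\eta\max_{[0,1]}|\psi|$ for all $\psi\in V$. By (3.3) and Lemma 3.2, a suitable fixed $t_0$ gives
$$F(z+w+t_0v)=r(z+w+t_0v)\le\varepsilon/2 .$$
This point lies at bounded distance from $x$. Hence $m_F(x)\ge c\varepsilon$, as required.

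To prove (3.3), we may assume that $r\not\equiv0$ on $A$. Fix a closed unit ball $U$ of $A$, and let $R(w)=\max_{y\in U}|r(y+w)|>0$. We have
$$R(w)\le C\,r(z+w)\qquad\text{for all }z\in S',\ w\in K.\tag{3.4}$$
Otherwise, by (E1), a sequence $r(\cdot+w_k)/R(w_k)$ would converge on $A$ to a nonzero exponential polynomial. This limit would be convex on $S$, would decay along $v$ and would vanish at a point of $S'$. This contradicts Lemma 2.3.

Write $r=\sum_\mu r_\mu$, grouping the terms according to the value $\mu=\langle a,v\rangle$. By the choice of $v$, the number $E_\mu=e^{\rho_a(w)}\le1$ depends only on the group. Taking the component of frequency $\mu$ and evaluating it at $t=0$ is a linear functional on $V$. Therefore
$$|r_\mu(x)|\le C\max_{0\le t\le1}r(x+tv)\le C\varepsilon.$$
Let $\nu=\max_a\deg p_a$. By Lemma 2.2 and the mean value theorem,
$$|r_\mu(z+w)|\le C\varepsilon+C\varepsilon^{1/q}(1+|\log E_\mu|)^\nu E_\mu.\tag{3.5}$$

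Only the groups with $r_\mu\not\equiv0$ on $A$ contribute to $r(z+w)$. Each such group supplies a frequency of $r|_A$, because $v$ is parallel to $A$. So (2.2) on $A$, together with (3.4), gives $E_\mu\le CR(w)\le Cr(z+w)$.

If $E_\mu\le\varepsilon^2$, the last term in (3.5) is at most $C\varepsilon$. Otherwise $|\log E_\mu|\le2|\log\varepsilon|$. Summing over the groups, we obtain
$$r(z+w)\le C\varepsilon+C\varepsilon^{1/q}(1+|\log\varepsilon|)^\nu\,r(z+w).$$
For small $\varepsilon$, the last term can be absorbed into the left side. This proves (3.3). □

**Remark 3.1.** The function $e^t$ shows that the gap in (3.2) cannot be replaced by a smaller power of the gap. If $\inf F>-\infty$, then (3.2) gives $F(x_k)-\inf F=O(1/k)$ for every sequence in $P$ with $F(x_k)-F(x_{k+1})\ge c\,m_F(x_k)^2$. No minimizer needs to exist.

### 3.2 Maximum of exponential polynomials case

We need two more lemmas. The first describes the directions of subexponential growth, and is proved in the Appendix.

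**Lemma 3.3.** *Let $f$ be a convex exponential polynomial on $\mathbb R^m$, and suppose that $\rho_a(v)\le0$ for all $a\in\Lambda$. Split $f=h+\omega+r$ according to whether $\langle a,v\rangle$ is zero, is nonzero and purely imaginary, or has negative real part. Write*
$$h(x+tv)=\sum_{j=0}^Dc_j(x)t^j$$
*with $D\ge0$ minimal. Then the following statements hold.*

1. *If $D\ge1$, then $c_D$ is the constant $\partial_v^Dp_0/D!$. This constant is positive if $D\ge2$. In particular, $D\le\deg p_0$.*
2. *If $a\ne0$ and $\rho_a(v)=0$, then $p_a$ has degree at most $\max\{D-1,0\}$ along $v$.*
3. *If $D\le2$, then $\omega$ and $\nabla\omega$ are bounded on $\mathbb R^m$.*

**Lemma 3.4.** *Let $G\not\equiv0$ be a convex exponential polynomial on $\mathbb R^m$. If $\rho_a(x_k)\to+\infty$ for every frequency $a$ of $G$, then $\langle\nabla G(0),x_k\rangle\to+\infty$.*

*Proof.* For large $k$, all terms of $G$ decay along $-x_k$. So $-x_k\in K_G$ by Lemma 3.1, and $G(0)>0$ by Lemma 2.3. For each fixed $\theta>0$, Lemma 2.2 gives $G(-\theta x_k)\to0$. By convexity,
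$$\theta\langle\nabla G(0),x_k\rangle\ge G(0)-G(-\theta x_k).$$
Hence $\liminf_k\langle\nabla G(0),x_k\rangle\ge G(0)/\theta$ for every $\theta>0$. □

The next proposition is the key step. Its conclusion concerns the *limit* of the gradient directions, so it does not follow from the gradient inequality.

**Proposition 3.1.** *Let $f$ be a convex exponential polynomial on $\mathbb R^m$ with $\deg p_0\le3$. If $\|\nabla f(x_k)\|\to\infty$ and $\nabla f(x_k)/\|\nabla f(x_k)\|\to u$, then $\langle u,x_k\rangle\to+\infty$.*

*Proof.* It suffices to obtain the conclusion along a subsequence, so we pass to subsequences freely. Suppose that $\{x_k\}$ stays within bounded distance of a subspace $X$ of dimension $n$. We argue by induction on $n$, for all admissible $f$ at once. The case $n=0$ is vacuous, because $\|x_k\|\to\infty$.

We may assume that $x_k/\|x_k\|\to v\in X$. Put $\tilde f=f-p_0$ and $M_k=\|\tilde f\|_{x_k}$. We distinguish two cases.

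*Case 1: $M_k/\|x_k\|^2\to\infty$.*

We may assume that $\rho_a(x_k)$ and $\rho_a(x_k)/\log M_k$ converge in $[-\infty,+\infty]$ for each frequency $a\ne0$. By (2.2), the second limit is at most $1$. Let $\Lambda'$ be the set of those $a$ for which it is finite.

Write $x_k=w_k+y_k$, where $y_k$ is the orthogonal projection of $x_k$ onto $\operatorname{span}\{\operatorname{Re}a:a\in\Lambda'\}$. Then $\|y_k\|=O(\log M_k)$. We have $\rho_a(w_k)=0$ for $a\in\Lambda'$, and $\rho_a(w_k)/\log M_k\to-\infty$ for the other nonzero frequencies.

So $w_k$ eventually lies in the polyhedral cone $\{w:\rho_a(w)\le0\text{ for all }a\}$. By Lemma 3.3, Lemma 2.2 applies on this cone with $j=2$. It yields
$$\|T_a\|_{w_k}\le C\|x_k\|^2e^{\rho_a(w_k)/2}\qquad(a\ne0).$$
Together with (E2), this gives
$$\|\tilde f\|_{w_k}=o(M_k),\qquad \|T_a\|_{x_k}\le M_k^C\|T_a\|_{w_k}\to0\quad(a\notin\Lambda'\cup\{0\}).\tag{3.6}$$

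Consider the convex functions
$$\phi_k(y)=f(w_k+y)-p_0(w_k)-\langle\nabla p_0(w_k),y\rangle.$$
Since $\deg p_0\le3$ and $\|w_k\|=o(\sqrt{M_k})$, we have $\phi_k(y)=\tilde f(w_k+y)+o(M_k)$ whenever $\|y\|=O(\log M_k)$.

We claim that
$$\|\tilde f\|_{w_k+\theta y_k}=o(M_k)\qquad\text{for each }\theta\in(0,1).\tag{3.7}$$
For fixed $b\in\mathbb R^m$, convexity and (3.6) give
$$\phi_k(\theta y_k+b)\le\theta\phi_k(y_k)+(1-\theta)\phi_k\big(b/(1-\theta)\big)\le M_k+o(M_k).$$
Suppose that (3.7) fails. Then a subsequence of $\tilde f(w_k+\theta y_k+\cdot)/\|\tilde f\|_{w_k+\theta y_k}$ converges to a nonzero convex function that is bounded above on $\mathbb R^m$. This limit is a nonzero constant. That is impossible, because $0$ is not a frequency of $\tilde f$. So (3.7) holds.

Now let $a\in\Lambda'$ be such that $\rho_a(x_k)=\rho_a(y_k)$ is bounded above. Fix a set $\Theta\subset(0,1)$ of $\deg p_a+1$ points. Lagrange interpolation of $\theta\mapsto p_a(w_k+\theta y_k+b)$ at these points gives
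$$\|T_a\|_{x_k}\le C\max_{\theta\in\Theta}e^{(1-\theta)\rho_a(y_k)}\|T_a\|_{w_k+\theta y_k}=o(M_k).\tag{3.8}$$

Let $G\not\equiv0$ be a limit of $\tilde f(x_k+\cdot)/M_k$. It is convex, being also the limit of $\phi_k(y_k+\cdot)/M_k$. By (3.6) and (3.8), every frequency $a$ of $G$ satisfies $\rho_a(x_k)\to+\infty$. Lemma 3.4 gives $\langle\nabla G(0),x_k\rangle\to+\infty$, and in particular $\nabla G(0)\neq0$. Since $\nabla f(x_k)/M_k\to\nabla G(0)$, the vector $u$ is a positive multiple of $\nabla G(0)$. This settles Case 1.

*Case 2: $M_k=O(\|x_k\|^2)$.*

By (2.2), we have $\rho_a(v)\le0$ for all $a$. Thus Lemma 3.3 applies, with $D\le3$.

Suppose first that $D=3$. Then $f(x_k)/\|x_k\|^3\to c_3>0$, whereas $\|\nabla f(x_k)\|=O(\|x_k\|^2)$. The inequality $\langle\nabla f(x_k),x_k\rangle\ge f(x_k)-f(0)$ gives $\langle u,v\rangle>0$, which suffices.

Suppose now that $D\le2$. Then
$$h(x+tv)=h(x)+t\,g(x)+c_2t^2,\qquad g=\partial_vh,\qquad \partial_vg=2c_2\ge0 .$$
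If $c_2=0$, then $g$ is constant. In any case $g$ is convex, because $g(x)=\lim_{t\to\infty}(f(x+tv)-c_2t^2)/t$. The polynomial part of $g$ is $\partial_vp_0$, so $g$ is admissible.

Let $z_k$ be the projection of $x_k$ onto $v^\perp$. If $\{z_k\}$ is bounded, put $v'=0$. Otherwise, assume that $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to v'$. For a large constant $\kappa$, define $x_k'$ and $t_k$ by
$$x_k'=z_k+\kappa\langle v',z_k\rangle v,\qquad x_k=x_k'+t_kv .$$
Then $t_k/\|x_k\|\to1$. The sequence $\{x_k'\}$ stays within bounded distance of a linear image of $X\cap v^\perp$, so the induction hypothesis applies to it.

We take $\kappa$ so large that $\nabla r(x_k')$ is bounded and $g(x_k')$ is bounded below. For unbounded $z_k$, the first requirement holds once $\rho_a(v'+\kappa v)<0$ for the frequencies of $r$. The second is trivial if $c_2=0$. If $c_2>0$, it follows from
$$g(x_k')\ge g(0)-\|\nabla g(0)\|\,\|z_k\|+2c_2\kappa\langle v',z_k\rangle .$$
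Since $\nabla\omega$ is bounded and $\nabla r(x_k)\to0$, we obtain
$$\nabla f(x_k)=\nabla f(x_k')+t_k\nabla g(x_k')+O(1),\qquad \partial_vf(x_k')=g(x_k')+O(1)\ge-C.\tag{3.9}$$

Let $M_k'=\|\nabla f(x_k')\|+t_k\|\nabla g(x_k')\|$, which tends to infinity. We may assume that $\nabla f(x_k')/M_k'\to u'$ and $t_k\nabla g(x_k')/M_k'\to u''$. These limits are not both zero. Both have nonnegative inner product with $v$.

- If $u'\ne0$, the induction hypothesis gives $\langle u',x_k\rangle\ge\langle u',x_k'\rangle\to+\infty$.
- If $u''\ne0$ and $\|\nabla g(x_k')\|\to\infty$, the same argument for $g$ gives $\langle u'',x_k\rangle\to+\infty$.
- If $u''\ne0$ and $\nabla g(x_k')$ is bounded, then $\partial_vg=2c_2>0$ gives $\langle u'',v\rangle>0$. So again $\langle u'',x_k\rangle\to+\infty$.

Therefore $\langle u'+u'',x_k\rangle\to+\infty$. In particular $u'+u''\ne0$, and by (3.9) the vector $u$ is a positive multiple of $u'+u''$. This completes the induction. □

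**Proposition 3.2.** *Let $f_1,\dots,f_l$ be convex exponential polynomials on $\mathbb R^m$ whose polynomial parts have degree at most three. Let $P$ be a polyhedron, and suppose that $\max_if_i(z)<\lambda$ for some $z\in P$. Then there exists $c>0$ such that*
$$\Big\|\sum_i\theta_i\nabla f_i(x)+n\Big\|\ge c\Big(\sum_i\theta_i+\|n\|\Big)$$
*whenever $x\in P$, $n\in N_P(x)$, $\theta_i\ge0$, and $f_i(x)=\lambda$ for every $i$ with $\theta_i>0$.*

*Proof.* Suppose not. Then there are admissible $x_k,\theta_{ik},n_k$ such that, with $s_{ik}=1+\|\nabla f_i(x_k)\|$,
$$\sum_i\theta_{ik}\nabla f_i(x_k)+n_k\to0,\qquad\sum_i\theta_{ik}s_{ik}+\|n_k\|=1 .$$
We may assume that the set $I=\{i:\theta_{ik}>0\}$ and the cone $N_P(x_k)$ do not depend on $k$. We may also assume that $\theta_{ik}s_{ik}\to\alpha_i$, $\nabla f_i(x_k)/s_{ik}\to u_i$ and $n_k\to n$. Then $\sum_{i\in I}\alpha_iu_i+n=0$, some $\alpha_i$ is positive, and $\langle n,x_k-z\rangle\ge0$. A contradiction follows once we show that
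$$\liminf_k\langle u_i,x_k-z\rangle>0\qquad(i\in I).$$

If $s_{ik}\to\infty$, this follows from Proposition 3.1. Otherwise $\nabla f_i(x_k)\to\xi$, and $u_i=\xi/(1+\|\xi\|)$. By Theorem 3.1, $\{x_k\}$ is then a minimizing sequence of $f_i-\langle\xi,\cdot\rangle$. Hence $\liminf_k\langle\xi,x_k-z\rangle\ge\lambda-f_i(z)>0$. □

We can now state the main result of this subsection.

**Theorem 3.3.** *Let $f_1,\dots,f_l$ be exponential polynomials, let $P$ be a polyhedron and let $F=\max_if_i+\iota_P$. Then $F$ is AWB under either of the following conditions:*

1. *each $f_i$ is convex and bounded below on $P$;*
2. *each $f_i$ is convex on $\mathbb R^m$ and has a polynomial part of degree at most three.*

*Proof.* Under condition 1, intersect the polyhedra that Theorem 3.1 provides for the functions $f_i+\iota_P$. This places each nonempty level set of $F$ in a polyhedron with recession cone $K_F$, and Lemma 2.1 applies.

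Under condition 2, Proposition 3.2 and the subdifferential formula for a maximum give $\sigma(\lambda)>0$ for all $\lambda>\inf F$. □

The following example shows that degree three is the exact limit. Its form, an epigraph cut by a half-space, is taken from Shironin's example [16].

**Example 3.3.** Write $X=e^x$. On the set $\{(x,Y,W):W\ge Y>0\}$, define
$$\Phi=4Y^4+3W^3+X^6+X^8+Y^2WX+Y^3X^2+W^2X^2 .$$
We first check that $\Phi$ is convex. Let primes denote differentiation in a direction $(\xi,\eta,\zeta)$ of the variables $(x,Y,W)$. We use $2|\alpha\beta|\le\alpha^2+\beta^2$, together with $Y^2X^4\le Y^3X^2+X^8$ and $WX^4\le W^2X^2+X^6$. This gives
$$\begin{aligned}
(Y^2WX)''&\ge-4Y^2\eta^2-(2X^2+W)\zeta^2-(2W^2X^2+Y^3X^2)\xi^2,\\
(Y^3X^2)''&\ge(3Y^3X^2-X^8)\xi^2-36Y^2\eta^2,\\
(W^2X^2)''&\ge(3W^2X^2-X^6)\xi^2+(2X^2-16W)\zeta^2 .
\end{aligned}$$
The sum is at least $-40Y^2\eta^2-17W\zeta^2-(X^6+X^8)\xi^2$. The first four terms of $\Phi$ contribute $48Y^2\eta^2+18W\zeta^2+(36X^6+64X^8)\xi^2$. So $\Phi$ is convex. It is also increasing in $Y$ and $W$.

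Substitute the positive convex functions $Y=y+e^{-y}$ and $W=Y+z+e^{-z}$. We obtain a convex exponential polynomial $\phi(x,y,z)$ on $\mathbb R^3$, with polynomial part $4y^4+3(y+z)^3$. At the points $(0,k^2,k^3)$ we have $\partial_x\phi\ge k^7$, while $\partial_y\phi$ and $\partial_z\phi$ are $O(k^6)$.

Now let
$$F(x,y,z,t)=\max\{1-x,\ \phi(x,y,z)-t\}.$$
Clearly $\inf F=-\infty$. At $\pi_k=(0,k^2,k^3,\phi(0,k^2,k^3)-1)$, both functions equal $1$. Take the convex combination of their gradients that gives the second one the weight $1/(1+\partial_x\phi)$. Its first component is zero and the others are $O(1/k)$. Thus $F$ is not AWB.

Moreover, $F(\pi_k)=1$ and $d(\pi_k,[F\le0])\ge1/m_F(\pi_k)\to\infty$. So $F$ satisfies the Slater condition but has no Hölder type global error bound.

**Remark 3.2.** In condition 2 of Theorem 3.3, convexity on $P$ alone is not enough. The function $y^2\cosh x$ is convex for $|x|\le1/2$, since $1/\cosh x$ is concave there. On this strip, $\max\{1/4-x,\ y^2\cosh x-t\}$ has infimum $-1/4$. As in Example 3.3, it has a stationary sequence at level $0$, with $x=1/4$ and $y\to\infty$.

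### 3.3 Entire function case

We turn to the other feature of polynomials, their slow growth.

**Theorem 3.4.**

1. *Let $f$ be convex on $\mathbb R^m$. Suppose that $f$ extends to an entire function satisfying $|f(z)|\le C_\epsilon e^{\epsilon\sqrt{\|z\|}}$ on $\mathbb C^m$ for every $\epsilon>0$. Then $f$ is AWB.*
2. *For every $\epsilon>0$, there is an entire function on $\mathbb C^2$ with $|f(z)|\le Ce^{\epsilon\sqrt{\|z\|}}$ whose restriction to $\mathbb R^2$ is convex and not AWB.*

*Proof.* (1) Let $v\in K_f$ and $x\in\mathbb R^m$. The entire function $\psi(t)=(f(x+tv)-f(x))/t$ is bounded on $[0,\infty)$, by convexity. So $\zeta\mapsto\psi(\zeta^2)$ has exponential type zero and is bounded on the real axis. Such a function is constant, by the Phragmén–Lindelöf theorem [3, Chapter 6]. Hence $f$ is affine along $v$.

Therefore either (2.1) applies, or $K_f$ is a subspace along which $f$ is constant. In the second case each level set is the sum of a compact set and $K_f$, and Lemma 2.1 applies.

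(2) Let
$$s(t)=\sum_{n\ge0}\frac{t^n}{(2n+1)!}=\frac{\sinh\sqrt t}{\sqrt t},\qquad\gamma(t)=\int_{-\infty}^t(t-u)s(u)^6\,du .$$
For $t<0$ we have $s(t)^6\le|t|^{-3}$. So $\gamma$ is positive, increasing and convex, and both $\gamma$ and $\gamma'$ tend to $0$ at $-\infty$. Since $\gamma''=s^6$, the function $\gamma$ is entire and $|\gamma(z)|\le Ce^{7\sqrt{|z|}}$.

On $[0,\infty)$, the series shows that $s\ge1$ and $6s'\le s$. Hence $\gamma(t)\ge t^2/2$ and $\gamma'''\le\gamma''$ there. Integrating twice, and using $\gamma'\le\gamma'(0)$ on the negative axis, we get
$$0<\gamma'\le C(1+\gamma)\quad\text{on }\mathbb R .$$

Define the positive convex function
$$f(x,y)=\int_0^1\gamma(ux-u^2y)\,du .\tag{3.10}$$
It is entire, and $|f(z)|\le Ce^{9\sqrt{\|z\|}}$. As $y\to+\infty$, we have $f(0,y)\to0$, so $\inf f=0$. We also have $f(\eta y,y)\to\infty$ for each $\eta\in(0,1)$. Since $f$ increases in $x$, for large $y$ there is $x(y)>0$ with $f(x(y),y)=1$, and $x(y)/y\to0$.

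Fix $\eta\in(0,1)$. At these points, $ux-u^2y\le-\eta^2y/2$ for $u\in[\eta,1]$ and large $y$. Splitting the integral at $\eta$ gives
$$\|\nabla f(x(y),y)\|\le2\int_0^1u\,\gamma'(ux-u^2y)\,du\le4C\eta+o(1).$$
Since $\eta$ is arbitrary, the gradient tends to zero along the level $f=1$. So $f$ is not AWB. Replacing $f(z)$ by $f(\epsilon^2z/81)$ gives the stated growth. □

**Remark 3.3.** The same argument applies to (3.10) with $\gamma=\exp$. Thus $\int_0^1e^{ux-u^2y}\,du$ is not AWB, although each of its Riemann sums is. The finiteness of the frequency set is therefore essential in Theorem 3.1.

## 4 Application: global error bound results

Throughout this section we assume that $[F\le0]\ne\emptyset$, and we write $[\alpha]_+=\max\{\alpha,0\}$. The Slater condition means that $\inf F<0$.

### 4.1 Lipschitz type global error bound results

**Theorem 4.1.** *Let $F$ be a function as in Theorem 3.1, Theorem 3.3 or Theorem 3.4(1), and suppose that the Slater condition holds. Then there exists $\tau>0$ such that*
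$$d(x,[F\le0])\le\tau[F(x)]_+\qquad\text{for all }x\in\operatorname{dom}F .$$

*Proof.* The function $F$ is AWB, so Lemma 2.1(1) applies with $\lambda=0$. □

The case given by condition 2 of Theorem 3.3 extends the theorem of Luo and Luo [11] on convex quadratic systems. It covers, for instance, any system that mixes convex quadratic and geometric programming constraints, the latter in exponential form.

### 4.2 Hölder type global error bound results

We now drop the Slater condition, beginning with a single function.

**Theorem 4.2.** *Let $f$ be an exponential polynomial that is convex on a polyhedron $P$. Let $F=f+\iota_P$ and $q=\max\{1,q(f)\}$. Then there exists $\tau>0$ such that*
$$d(x,[F\le0])\le\tau\big([f(x)]_++[f(x)]_+^{1/q}\big)\qquad\text{for all }x\in P .$$

*Proof.* By Theorem 4.1, we may assume that $\min F=0$. Take $g$ and $r$ from (3.1), and let $S=P\cap[g=0]$. Both $g$ and $r$ are nonnegative on $P$. So every minimizer of $F$ lies in $S$ and is a zero of $r$. Since $r=f$ is convex on $S$, Lemma 2.3 gives $r\equiv0$ on $S$. Hence $[F\le0]=S$.

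If $F(x)\le1$, write $x=b+w$ as in the proof of Theorem 3.2. By Lemma 2.4,
$$d(x,S)\le d(b,S)\le Cg(b)^{1/q}\le Cf(x)^{1/q}.$$
If $F(x)>1$, apply this estimate at the point of level $1$ between $x$ and its projection onto $S$. Convexity then gives $d(x,S)\le Cf(x)$. □

**Example 4.1.** The exponent is sharp for every $q\geq1$. The function $f(t)=e^t-\sum_{j<q}t^j/j!$ has $q(f)=q$ and vanishes to order $q$ at $0$. It is convex on $[0,\infty)$, and on $\mathbb R$ if $q$ is even. For a polynomial of degree $d$, Theorem 4.2 gives the known exponent $1/d$ (see [20]).

Our last result extends the existence of a Hölder type global error bound from convex quadratic systems [18] to exponential polynomial systems. The first step of the proof is the usual reduction to implicit equalities (cf. [4, 18, 20]). The second step, which makes the bound global, uses Proposition 3.2.

**Theorem 4.3.** *Let $f_1,\dots,f_l$ be convex exponential polynomials on $\mathbb R^m$ whose polynomial parts have degree at most three, and let $F=\max_if_i$. Let $q\ge1$ be an integer with $q(\sum_i\theta_if_i)\le q$ for all $\theta\ge0$. Then there exists $\tau>0$ such that*
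$$d(x,[F\le0])\le\tau\big([F(x)]_++[F(x)]_+^{1/q^m}\big)\qquad\text{for all }x\in\mathbb R^m .$$

*Proof.* Let $S=[F\le0]$, $A=\operatorname{aff}S$ and $z\in\operatorname{ri}S$. Let $I$ be the set of indices $i$ with $f_i\equiv0$ on $S$. Then $f_i(z)<0$ for $i\notin I$.

For $i\in I$, the function $f_i$ vanishes on $A$, so by convexity it is invariant along $A-z$. Put $\varphi=\max\{0,\max_{i\in I}f_i\}$. The convex set $[\varphi=0]$ contains $A$ and coincides with $S$ near $z$. Hence it equals $A$.

*Step 1.* Let $B$ be the closed unit ball around $z$. We construct affine subspaces $\mathbb R^m=A_0\supsetneq\dots\supsetneq A_s=A$ such that
$$d(x,A_{j+1})\le C\varphi(x)^{1/q}\qquad\text{for }x\in A_j\cap B.\tag{4.1}$$

Suppose that $A_j\ne A$. Let $J$ be the set of $i\in I$ with $f_i\not\equiv0$ on $A_j$. This set is nonempty. No point of $A_j$ satisfies $f_i<0$ for all $i\in J$, because such a point would lie in $[\varphi=0]=A$. By [15, Theorem 21.1], some convex combination $h=\sum_{i\in J}\theta_if_i$ is nonnegative on $A_j$. Note that $h\le\varphi$ and that $h=0$ on $A$.

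- If $h\not\equiv0$ on $A_j$, let $A_{j+1}=A_j\cap[h=0]$. By Lemma 2.4, this is an affine subspace and (4.1) holds.
- If $h\equiv0$ on $A_j$, choose $i$ with $\theta_i>0$. Then $f_i$ is affine on $A_j$, and $|f_i|\le\varphi/\theta_i$ there. Let $A_{j+1}=A_j\cap[f_i=0]$.

The construction ends after $s\le m$ steps. Project a point of $B$ successively onto $A_1,\dots,A_s$. The projections remain in $B$, where $\varphi$ is Lipschitz. Hence $d(x,A)\le C\varphi(x)^{1/q^m}$ on $B$. By the invariance and convexity of $\varphi$,
$$d(x,A)\le C\big(\varphi(x)+\varphi(x)^{1/q^m}\big)\qquad\text{for all }x\in\mathbb R^m.\tag{4.2}$$

*Step 2.* If $I=\{1,\dots,l\}$, then $S=A$ and we are done. Otherwise, let $x\notin S$ and let $\bar x$ be its projection onto $S=A\cap\bigcap_{i\notin I}[f_i\le0]$. The multiplier rule gives
$$\frac{x-\bar x}{\|x-\bar x\|}=\sum_{i\notin I}\theta_i\nabla f_i(\bar x)+n,\qquad\theta_i\ge0,\quad\theta_if_i(\bar x)=0,\quad n\in N_A(\bar x).$$
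By Proposition 3.2 with $P=A$ and $\lambda=0$, we have $\sum_i\theta_i+\|n\|\le C$. Taking the inner product with $x-\bar x$, we obtain
$$d(x,S)\le C\big([F(x)]_++d(x,A)\big).$$
Since $\varphi\le[F]_+$, the conclusion follows from (4.2). □

## 5 Conclusions and remarks

Convex polynomials are asymptotically well behaved for two independent reasons. Slow growth is sufficient exactly up to order $1/2$ and minimal type. A finite dimensional space of translates is sufficient with no further assumption, and it gives a linear estimate of small optimality gaps even when there is no minimizer.

For systems of exponential polynomials that are convex on the whole space, global error bounds always hold when the polynomial parts have degree at most three. They can fail for degree four, already with two inequalities in four variables. This threshold is specific to exponential polynomials, since Example 3.3 is not a polynomial system.

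Two points remain open. We do not know whether the linear estimate (3.2) extends to the maxima in Theorem 3.3. We also do not know the optimal exponent in Theorem 4.3.

## Appendix

**Proof of Lemma 3.3.** We use one fact about a real trigonometric polynomial $\psi(t)=\sum_j\beta_je^{i\lambda_jt}$ with distinct real $\lambda_j$. If $\liminf_{t\to+\infty}\psi(t)\ge0$, then every $|\beta_j|$ is at most the mean value of $\psi$. Indeed, $\beta_j$ is the mean of $\psi(t)e^{-i\lambda_jt}$ over $[0,\infty)$, and $|\psi|$ has the same mean as $\psi$.

Suppose that $\omega\not\equiv0$. Let $D'$ be the largest degree along $v$ of a coefficient $p_a$ of $\omega$. The leading part of $\omega(x+tv)$ is $t^{D'}\psi_x(t)$, where $\psi_x$ is a real trigonometric polynomial with mean zero. By the uniqueness of the representation, $\psi_x\not\equiv0$ for some $x$. If $D'>D-2$, then
$$0\le t^{-D'}\frac{d^2}{dt^2}f(x+tv)=\psi_x''(t)+o(1).$$
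The fact above gives $\psi_x''\equiv0$, and hence $\psi_x\equiv0$, a contradiction. Therefore
$$\omega\equiv0\quad\text{or}\quad D'\le D-2.\tag{A.1}$$

Let $D\ge1$. By (A.1), $f(x+tv)/t^D\to c_D(x)$. For $x,x'\in\mathbb R^m$ and $\theta\in(0,1)$, convexity gives
$$f(x+tv)\le\theta f\Big(x'+\frac t\theta v\Big)+(1-\theta)f\Big(\frac{x-\theta x'}{1-\theta}\Big).$$
Hence $c_D(x)\le\theta^{1-D}c_D(x')$. Letting $\theta\to1$ shows that $c_D$ is a constant. It is nonzero by the minimality of $D$, and positive if $D\ge2$, by convexity. On the other hand,
$$D!\,c_D=\sum_{\langle a,v\rangle=0}(\partial_v^Dp_a)e^{\langle a,\cdot\rangle}.$$
So $\partial_v^Dp_0=D!\,c_D$, and $\partial_v^Dp_a=0$ for the other frequencies in this sum. Together with (A.1), this proves statements 1 and 2 when $D\geq1$. When $D=0$, we have $\omega\equiv0$ and $\partial_vh=0$, which gives statement 2.

For statement 3, we may assume by (A.1) that $D=2$ and $D'=0$. Then $\omega(x+tv)=\psi_x(t)$, and
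$$\liminf_{t\to+\infty}\big(2c_2+\psi_x''(t)\big)\ge0 .$$
By the fact above, the coefficients of $\psi_x''$ have modulus at most $2c_2$, for every $x$. The frequencies of $\psi_x$ lie in a fixed finite set that does not contain $0$. Hence $\omega(x)=\psi_x(0)$ is bounded on $\mathbb R^m$. By (E2), so is $\nabla\omega$. □
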